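# ON THE COMPLEXITY OF FIRST-ORDER METHODS AND ADAMUON WHEN ONLY THE HESSIAN IS LIPSCHITZ

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent analyses of Muon and AdaMuon drop the Lipschitz condition on the gradient and bound the third derivative instead. Their guarantees contain the curvature met along the trajectory, so they do not say what this assumption alone allows. We determine its dimension-free complexity. Suppose the third derivative is bounded by $s$, the initial gap by $\Delta$, the initial Hessian by $L_0$, and the gradient variance by $\sigma^2$. For small $\epsilon$, reaching expected gradient norm $\epsilon$ takes

$$\Theta\left(\frac{s^{3/4}\Delta^{3/2}}{\epsilon^{9/4}}+\frac{L_0^{1/2}s^{1/4}\Delta}{\epsilon^{7/4}}+\frac{s^{1/2}\sigma^2\Delta}{\epsilon^{7/2}}\right)$$

first-order queries. The lower bound holds for all randomized algorithms in sufficiently high dimension. Without noise the exponent is $9/4$, which is worse than the exponent $2$ for a Lipschitz gradient.

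We also study AdaMuon with constant learning rate and momentum and no weight decay. Under the cosine assumption of its existing analysis, it converges at rate $\mathcal O(T^{-1/5})$. On one fixed problem satisfying all these assumptions, every tuning gives $\Omega(T^{-1/5}/\log^2T)$. Hence the rate $\mathcal O(T^{-1/4})$ reported for this setting does not hold in general.

## 1 INTRODUCTION

### 1.1 BACKGROUND

Muon (Jordan et al., 2024) and its variant AdaMuon (Si et al., 2025) are optimizers for the weight matrices of large neural networks. Most of their convergence theory assumes a globally Lipschitz gradient, although the curvature of a network can grow with its weights.

Shen et al. (2025) and Anonymous (2026) therefore also consider objectives with a bounded third derivative and no global bound on the Hessian. For AdaMuon, the latter work reports the rate $\mathcal O(T^{-1/4})$. Its bound contains an average $J^*$ of Hessian forms along the trajectory, which is treated as a constant. However, the trajectory depends on $T$.

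This paper asks which rate follows from the assumption itself, both for the best possible first-order method and for AdaMuon.

### 1.2 RELATED WORK

**Complexity of finding stationary points:** With a Lipschitz gradient, the optimal exponent of $1/\epsilon$ is $2$ without noise (Carmon et al., 2020) and $4$ with noise (Arjevani et al., 2023). If the Hessian is also Lipschitz, the noiseless exponent improves to $7/4$ (Carmon et al., 2017; Li & Lin, 2023). For deterministic methods, Carmon et al. (2021) proved a lower bound with exponent $12/7$, and Zhou (2026) closed the gap with a chain of blocks. With noise the exponent is $7/2$ (Cutkosky & Mehta, 2020; Arjevani et al., 2020). Patitucci et al. (2025) attain both rates with one method, building on Cutkosky et al. (2023).

These upper bounds need a global bound on the Hessian or the gradient. Cubic regularization needs neither (Nesterov & Polyak, 2006). However, it queries Hessians, and its finite-difference versions depend on the dimension (Doikov & Grapiglia, 2023).

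**Studies on AdaMuon and Muon:** Smirnova & Kravatskiy (2026) and Kim et al. (2026) show that composing the sign and polar maps can produce an ascent direction. Our slow example is of another kind, since its updates are always well aligned with the momentum. It is closer in spirit to the lower bounds for SGD of Drori & Shamir (2020). Zhang & Lin (2026) analyze Muon with gradient transport under a Lipschitz Hessian.

### 1.3 CONTRIBUTIONS

- We determine, up to absolute constants and for small $\epsilon$, the dimension-free complexity of first-order optimization under a bounded third derivative (Theorems 3.2 and 3.5). The main new result is the $\epsilon^{-9/4}$ lower bound. It holds for randomized algorithms, even without noise and with a zero initial Hessian.
- For AdaMuon with constant parameters, no weight decay and the cosine assumption, we prove the rate $T^{-1/5}$. A single problem shows that this is sharp up to a factor $\log^2T$ (Theorems 3.7 and 3.8). Gradient transport improves the rate to $T^{-2/7}$.

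## 2 PRELIMINARIES

### 2.1 MAIN PROBLEM AND ASSUMPTIONS

We minimize $f(W)=\mathbb E_\xi[f(W;\xi)]$ over $W\in\mathbb R^{m\times n}$, where $m\ge n$, starting from $W_0=0$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The operator norm of a multilinear form is $\|\cdot\|_2$. The letters $c,C$ denote positive absolute constants that may change between lines.

**Assumption 2.1** (Bounded third derivative). *The function $f$ is $C^3$ and $\|\nabla^3f(W)\|_2\le s$ for all $W$. At the starting point, $f(0)-\inf f\le\Delta$ and $\|\nabla^2f(0)\|_2\le L_0$.*

Every $C^3$ function has some finite $L_0$. Theorem 3.5 shows that dimension-free bounds must depend on it.

**Assumption 2.2** (Bounded variance). *For all $W$,*
$$\mathbb E[\nabla f(W;\xi)]=\nabla f(W),\qquad \mathbb E\|\nabla f(W;\xi)-\nabla f(W)\|^2\le\sigma^2 .$$

**Definition 2.3** (Complexity). *A query at $W$ returns $f(W;\xi)$ and $\nabla f(W;\xi)$ for a fresh sample $\xi$. Fix $n,\Delta,s,L_0,\sigma$. Let $\mathsf T(\epsilon)$ be the least $T$ with the following property. For every $m$, some randomized algorithm with $T$ queries outputs $\hat W$ such that $\mathbb E\|\nabla f(\hat W)\|\le\epsilon$ on all problems satisfying Assumptions 2.1 and 2.2. Define $\mathsf T_*(\epsilon)$ in the same way with the nuclear norm.*

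We put
$$\mathcal C(\epsilon)=\frac{s^{3/4}\Delta^{3/2}}{\epsilon^{9/4}}+\frac{L_0^{1/2}s^{1/4}\Delta}{\epsilon^{7/4}}+\frac{s^{1/2}\sigma^2\Delta}{\epsilon^{7/2}} .$$

### 2.2 ADAMUON

We use the form of AdaMuon analyzed by Anonymous (2026), with the factor $0.2\sqrt{mn}$ absorbed into $\eta$. The polar factor is $UV^\top$ from the compact SVD, and $\mathrm{Sign}(0)=0$. The stabilizer $\varepsilon_0>0$ is added to every entry.

> **Algorithm 1** AdaMuon
>
> **Input:** $\eta>0$, $\beta\in[0,1)$, $\varepsilon_0>0$. Set $M_{-1}=V_{-1}=0$.
>
> **For** $t=0,\dots,T-1$:
> 1. $M_t=\beta M_{t-1}+\nabla f(W_t;\xi_t)$ and $O_t=\mathrm{polar}(\mathrm{Sign}(M_t))$.
> 2. $V_t=\beta V_{t-1}+(1-\beta)O_t\odot O_t$ and $\hat O_t=O_t\oslash(\sqrt{V_t}+\varepsilon_0)$.
> 3. $U_t=\hat O_t/\|\hat O_t\|$, or $U_t=0$ if $M_t=0$.
> 4. $W_{t+1}=W_t-\eta U_t$.

**Assumption 2.4** (Cosine condition). *For some $\kappa\in(0,1]$, almost surely $\langle M_t,U_t\rangle\ge\kappa\|M_t\|$ for all $t$.*

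The *transported* version follows Cutkosky & Mehta (2020). In line 1 it evaluates the gradient at $W_t+\frac{\beta}{1-\beta}(W_t-W_{t-1})$, where $W_{-1}=W_0$.

## 3 CONVERGENCE ANALYSIS

### 3.1 UPPER BOUND WITHOUT LIPSCHITZ SMOOTHNESS

The following method is an extragradient variant of the online-to-nonconvex conversion (Cutkosky et al., 2023; Patitucci et al., 2025). It suits our setting because its path length is bounded in advance. Let $\Pi$ be the projection onto the ball of radius $r/K$ about zero.

> **Algorithm 2** Extragradient on increments
>
> **Input:** number of epochs $E$, epoch length $K$, and $r,\gamma>0$. Set $P_0=0$.
>
> **For** $t=1,\dots,EK$:
> 1. $G'_t=\nabla f(W_{t-1}+P_{t-1}/2;\xi'_t)$ and $S_t=\Pi(P_{t-1}-\gamma G'_t)$.
> 2. $Y_t=W_{t-1}+S_t/2$ and $G_t=\nabla f(Y_t;\xi_t)$.
> 3. $P_t=\Pi(P_{t-1}-\gamma G_t)$ and $W_t=W_{t-1}+S_t$.
>
> **Output:** the mean $\hat W$ of the points $Y_t$ in a uniformly chosen epoch.

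**Lemma 3.1.** *Suppose Assumptions 2.1 and 2.2 hold. Let $L>0$ bound the Hessian on the ball $\|W\|\le Er$; one may take $L=L_0+sEr$. If $1/\gamma=L+\sigma K^{3/2}/r$, then*
$$\mathbb E\|\nabla f(\hat W)\|\le\frac{\Delta}{Er}+sr^2+\frac{2rL}{K^2}+\frac{6\sigma}{\sqrt K}.$$

**Theorem 3.2.** *If $\epsilon^{3/2}\le\Delta\sqrt s$, then $\mathsf T(\epsilon)\le C\,\mathcal C(\epsilon)$ and $\mathsf T_*(\epsilon)\le C\,\mathcal C(\epsilon/\sqrt n)$.*

**Remark.** The method travels a distance $\mathcal O(\Delta/\epsilon)$, over which the Hessian can grow by $\mathcal O(s\Delta/\epsilon)$. Replacing $L_0$ by $s\Delta/\epsilon$ in the second term of $\mathcal C$ gives the first.

**Proof Sketch.** The change of $f$ in one step is nearly $\langle\nabla f(Y_t),S_t\rangle$. The increments compete with the best fixed increment of each epoch, which forces the mean gradient of a typical epoch to be small. See Appendix B.

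### 3.2 LOWER BOUND WITHOUT LIPSCHITZ SMOOTHNESS

We now show that no algorithm can avoid this growth of curvature. Our function has a long ramp, along which a quadratic form becomes stiff, followed by a chain of hard blocks. The links adapt those of Carmon et al. (2020), and the noise adapts that of Arjevani et al. (2023). The idea of using blocks is from Zhou (2026).

Fix an integer $N$ and reals $\ell\ge0$, $p\in(0,1]$. For a small absolute constant $c_*$, set
$$b=\lfloor c_*\sqrt{N+\ell}\rfloor,\qquad k=1+3bN,\qquad \nu=\frac1{N(N+\ell)},\qquad R=\frac N\nu .$$
The variable is $x\in\mathbb R^{k\times d}$. Write its first column as $(z,y_1,\dots,y_N)$, with $z\in\mathbb R$ and $y_j\in\mathbb R^{3b}$.

Let $\mathbf a,\mathbf c\in\mathbb R^{3b}$ be the indicator vectors of the first and last $b$ coordinates, normalized to unit length. Put
$$a_j=\langle\mathbf a,y_j\rangle,\qquad c_j=\langle\mathbf c,y_j\rangle,\qquad c_0=1.$$
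Let $\mathsf L$ be the Laplacian of the path on $3b$ vertices. The matrix $A=0\oplus\mathsf L\oplus\dots\oplus\mathsf L$ acts on every column of $x$, and $0\preceq A\preceq4I$.

Fix a smooth nondecreasing function $\Gamma$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Let $\Phi$ be the standard normal distribution function. Define
$$\begin{aligned}
h(c,a)&=\Gamma(-c)\Phi(-a)-\Gamma(c)\Phi(a), & H(x)&=\textstyle\sum_{j=1}^Nh(c_{j-1},a_j),\\
g(z)&=-\textstyle\int_0^z\big(1-\Gamma(\tfrac{|u|}{2N})\big)\,du, & \chi(x)&=\Gamma(\tfrac{|z|}N)\big(1-\Gamma(\tfrac{\|x\|}{2R})\big),\\
q(x)&=\tfrac12\langle x,(A+\nu I)x\rangle, & \phi(x)&=\ell+\sqrt{1+\|x\|^2}-1 .
\end{aligned}$$
We call $h(c_{j-1},a_j)$ the $j$-th *link*. For a large absolute constant $\Lambda$, the objective is
$$F(x)=\phi(x)q(x)+\Lambda g(z)+\chi(x)H(x).\tag{1}$$
With $B\sim\mathrm{Bernoulli}(p)$ and $\Theta_j=\prod_{i=j}^N(1-\Gamma(2|c_i|))$, the sample functions are
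$$F(x;B)=F(x)+\Big(\frac Bp-1\Big)\chi(x)\sum_{j=1}^N\Theta_j\,h(c_{j-1},a_j).$$

**Lemma 3.3.** *There are absolute constants $c_*,\Lambda,N_0$ such that the following hold for all $N\ge N_0$ and all $\ell,p,d$.*

1. *$F(0)-\inf F\le CN$, $\|\nabla^3F\|_2\le C$ everywhere, and $\|\nabla^2F(0)\|_2\le5\ell$.*
2. *$\nabla F(x;B)$ is unbiased, with variance at most $C(1-p)/p$.*
3. *If $\|\nabla F(x)\|\le0.02$, then $\|x\|<R$ and $|c_j|\ge1$ for all $j$.*

**Lemma 3.4.** *Let $N\ge N_0$, $T\le\max\{Nb,(N-1)/(10p)\}$ and $d\ge4000k(T+1)R^2$. Let $Q$ be a Haar-distributed orthogonal map of the $kd$-dimensional space. Suppose a randomized algorithm makes $T$ queries to $F(Q^\top\cdot\,;B)$ and outputs $\hat w$. With probability at least $0.8$, the point $x=Q^\top\hat w$ satisfies $\|x\|\ge R$ or $|c_N|<1$.*

**Theorem 3.5.** *There is an absolute constant $c>0$ such that, for all $L_0,\sigma\ge0$ and $\epsilon^{3/2}\le c\Delta\sqrt s$,*
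$$\mathsf T(\epsilon)\ge c\,\mathcal C(\epsilon),\qquad \mathsf T_*(\epsilon)\ge c\,\mathcal C(\epsilon/\sqrt n).$$
*Hence, in this range, $\mathsf T(\epsilon)=\Theta(\mathcal C(\epsilon))$ and $\mathsf T_*(\epsilon)=\Theta(\mathcal C(\epsilon/\sqrt n))$.*

**Remark.** Suppose in addition that the Hessian is bounded everywhere by $L\ge C\sqrt{s\epsilon}$. The same proofs show that the complexity is then given by the last two terms of $\mathcal C$, with $L$ in place of $L_0$ (Appendix C.4). Thus the $\epsilon^{-7/4}$ lower bound also holds for randomized algorithms. The first term of $\mathcal C$ is the price of removing Lipschitz smoothness.

**Proof Sketch.** The growth of $\phi$ creates a force against the ramp, which could produce easy stationary points. Because $\phi$ grows with all of $\|x\|$, a radial derivative shows that this force is bounded wherever the gradient is small. So every nearly stationary point lies beyond the ramp. There the blocks are so stiff that $a_j\approx c_j$, and the whole chain must be completed.

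Each block costs about $b$ queries, and each link about $1/p$. The extra columns keep random queries from helping: everything they generate under $A$ stays almost orthogonal to the first column. See Appendix C.

### 3.3 ADAMUON WITHOUT LIPSCHITZ SMOOTHNESS

Write $\alpha=1-\beta$, $L_T=L_0+s\eta T$, and
$$\mathcal R_T=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(W_t)\|_* .$$

**Lemma 3.6.** *Under Assumptions 2.1 and 2.2, for $t<T$,*
$$\mathbb E\|\alpha M_t-\nabla f(W_t)\|\le\beta^{t+1}\|\nabla f(0)\|+\sigma\sqrt\alpha+D,$$
*where $D=L_T\eta/\alpha$ for Algorithm 1 and $D=s\eta^2/(2\alpha^2)$ for its transported version.*

**Theorem 3.7.** *Suppose Assumptions 2.1, 2.2 and 2.4 hold for the run in question, and let $\bar C=C\sqrt n\,(\Delta+L_0+s+\sigma)/\kappa$.*

1. *Algorithm 1 with $\eta=T^{-4/5}$ and $\alpha=T^{-2/5}$ satisfies $\mathcal R_T\le\bar C\,T^{-1/5}$.*
2. *The transported version with $\eta=T^{-5/7}$ and $\alpha=T^{-4/7}$ satisfies $\mathcal R_T\le\bar C\,T^{-2/7}$.*

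**Theorem 3.8.** *Let $m\ge n\ge2$. There is one problem satisfying Assumptions 2.1 and 2.2 with absolute constants, and there is a $T_0$, such that the following holds. For all $T\ge T_0$, $\eta>0$, $\beta\in[0,1)$ and $\varepsilon_0>0$, Algorithm 1 satisfies Assumption 2.4 with $\kappa=1/\sqrt2$, and*
$$\mathcal R_T\ge\frac{c}{T^{1/5}\log^2T}.$$
*The same bound holds for Muon with the exact polar factor and for sign descent with momentum.*

**Remark.** The problem in Theorem 3.8 does not depend on $T$, while $\eta$ and $\beta$ may. It satisfies the hypotheses of Theorem 3.8 of Anonymous (2026), so the quantity $J^*$ there cannot be treated as a constant. The exponent $2/7$ of the transported version matches the noise term of Theorem 3.5.

**Proof Sketch.** The upper bounds apply the usual momentum analysis on the ball that the iterates can reach. The slow problem is a valley whose slope decays like $1/(x\log^2x)$ while its transverse curvature grows like $x$. Small steps do not get far enough. With short momentum, skewed noise stops the progress. With long momentum, runs of equal signs push the iterate up the walls. See Appendix D.

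## AI USE STATEMENT

This paper, including its proofs, was produced by an AI system. It contains no numerical experiments. The cited works are credited for context and ideas, and no proof depends on their results.

## REFERENCES

Anonymous. On the convergence analysis of the AdaMuon optimizer. Submission to ICLR 2027, 2026.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. *COLT*, 2020.

Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, and B. Woodworth. Lower bounds for non-convex stochastic optimization. *Mathematical Programming*, 2023.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. "Convex until proven guilty": Dimension-free acceleration of gradient descent on non-convex functions. *ICML*, 2017.

Y. Carmon, J. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I and II. *Mathematical Programming*, 2020 and 2021.

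S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan. Query lower bounds for log-concave sampling. *FOCS*, 2023.

A. Cutkosky and H. Mehta. Momentum improves normalized SGD. *ICML*, 2020.

A. Cutkosky, H. Mehta, and F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.

N. Doikov and G. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. Preprint, 2023.

Y. Drori and O. Shamir. The complexity of finding stationary points with stochastic gradient descent. *ICML*, 2020.

K. Jordan et al. Muon: An optimizer for hidden layers in neural networks. Blog post, 2024.

S. Kim, K. Ozkara, and Y. Park. Optimizing large language models with chained LMOs. arXiv:2610.10975, 2026.

H. Li and Z. Lin. Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity. *JMLR*, 2023.

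Y. Nesterov and B. Polyak. Cubic regularization of Newton method and its global performance. *Mathematical Programming*, 2006.

F. Patitucci, R. Jiang, and A. Mokhtari. Improving online-to-nonconvex conversion for smooth optimization via double optimism. Preprint, 2025.

W. Shen, R. Huang, M. Huang, C. Shen, and J. Zhang. On the convergence analysis of Muon. arXiv:2505.23737, 2025.

C. Si, D. Zhang, and W. Shen. AdaMuon: Adaptive Muon optimizer. arXiv:2507.11005, 2025.

M. Smirnova and A. Kravatskiy. Sign compression for Muon: SignMuon, MuonSign, and the limits of error feedback. arXiv:2607.29674, 2026.

J. Zhang and T. Lin. Tight complexity of Muon under heavy-tailed noise. arXiv:2605.18528, 2026.

D. Zhou. Sharp first-order lower bounds for higher-order smooth nonconvex optimization. Preprint, 2026.

## A APPENDIX

### A.1 AUXILIARY LEMMAS

**Lemma A.1.** *Under Assumption 2.1:*

*(a) $\|\nabla^2f(W)\|_2\le L_0+s\|W\|$.*

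*(b) For a convex combination $\bar Y=\sum_i\lambda_iY_i$,*
$$\Big\|\sum_i\lambda_i\nabla f(Y_i)-\nabla f(\bar Y)\Big\|\le\frac s2\sum_i\lambda_i\|Y_i-\bar Y\|^2 .$$

*(c) $f(Y+S/2)-f(Y-S/2)\le\langle\nabla f(Y),S\rangle+s\|S\|^3/24$.*

*(d) $\|\nabla f(0)\|\le\Delta+L_0/2+s/6$.*

*Proof.* For (a), integrate the third derivative. For (b), expand $\nabla f$ at $\bar Y$, where the linear terms cancel. For (c), expand $f$ at $Y$, where the quadratic terms cancel. For (d), expand $f$ at $0$ along a unit step opposite to the gradient. □

The next lemma is a rotation argument in the spirit of the Krylov reduction of Chewi et al. (2023).

**Lemma A.2.** *Let $Q$ be Haar distributed on a space of dimension at least $2T+2$. Suppose an algorithm queries $F(Q^\top\cdot\,;B_t)$ at $w_1,\dots,w_T$ and outputs $w_{T+1}$. Put $x_t=Q^\top w_t$. This experiment can be realized together with independent standard Gaussian vectors $\zeta_1,\dots,\zeta_{T+1}$ so that, for all $t$,*
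$$x_t\in\mathrm{span}\{\zeta_1,\dots,\zeta_t,\ \nabla F(x_1;B_1),\dots,\nabla F(x_{t-1};B_{t-1})\}.$$

*Proof.* Condition on the algorithm's randomness and on all $B_t$.

Suppose $Q$ is uniform among the orthogonal maps with a prescribed restriction to a subspace $\mathcal S$. For a unit vector $v\perp\mathcal S$, the vector $Qv$ is uniform on the unit sphere of $(Q\mathcal S)^\perp$. For a unit vector $w\perp Q\mathcal S$, the vector $Q^\top w$ is uniform on the unit sphere of $\mathcal S^\perp$. Given either vector, $Q$ is uniform among the maps with the enlarged restriction. We may therefore sample $Q$ gradually.

Before step $t$, let $\mathcal S$ be the span of the earlier $x_i$ and $\nabla F(x_i;B_i)$, and suppose $Q$ has been sampled on $\mathcal S$. All earlier answers are then determined, and so is $w_t$.

Write $w_t=w'+w''$ with $w'\in Q\mathcal S$ and $w''\perp Q\mathcal S$. Then $Q^\top w'\in\mathcal S$. Sample $Q^\top w''$ by projecting a fresh $\zeta_t$ onto $\mathcal S^\perp$ and scaling it to length $\|w''\|$. This gives $x_t\in\mathcal S+\mathrm{span}\{\zeta_t\}$. Next sample $Q$ on the new component of $\nabla F(x_t;B_t)$, using independent randomness. The claim follows by induction. □

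## B UPPER BOUND WITHOUT LIPSCHITZ SMOOTHNESS

### B.1 PROOF OF LEMMA 3.1

Put $\delta=r/K$. All iterates and queries lie in the ball of radius $Er$. For any $u$ with $\|u\|\le\delta$, the two projections and Young's inequality give
$$\begin{aligned}
2\gamma\langle G_t,P_t-u\rangle&\le\|P_{t-1}-u\|^2-\|P_t-u\|^2-\|P_t-P_{t-1}\|^2,\\
2\gamma\langle G'_t,S_t-P_t\rangle&\le\|P_t-P_{t-1}\|^2-\|S_t-P_t\|^2-\|S_t-P_{t-1}\|^2,\\
2\gamma\langle G_t-G'_t,S_t-P_t\rangle&\le\gamma^2\|G_t-G'_t\|^2+\|S_t-P_t\|^2 .
\end{aligned}$$
Their sum is
$$2\gamma\langle G_t,S_t-u\rangle\le\|P_{t-1}-u\|^2-\|P_t-u\|^2+\gamma^2\|G_t-G'_t\|^2-\|S_t-P_{t-1}\|^2 .\tag{2}$$
We have $\mathbb E\|G_t-G'_t\|^2\le\frac34L^2\,\mathbb E\|S_t-P_{t-1}\|^2+6\sigma^2$ and $\gamma L\le1$. So the last two terms of (2) together have expectation at most $6\gamma^2\sigma^2$.

Let $\bar G_j$ be the mean of $G_t$ over epoch $j$. Inequality (2) holds for all $u$ at once, so we may take $u=-\delta\bar G_j/\|\bar G_j\|$, or $u=0$ if $\bar G_j=0$. Summing over the epoch gives
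$$\mathbb E\sum_t\langle G_t,S_t\rangle+r\,\mathbb E\|\bar G_j\|\le\frac{2\delta^2}\gamma+3\gamma\sigma^2K .$$
The increment $S_t$ is chosen before $\xi_t$ is drawn. By Lemma A.1(c),
$$\mathbb E\langle G_t,S_t\rangle\ge\mathbb E[f(W_t)-f(W_{t-1})]-s\delta^3/24.$$
Summing over all epochs and inserting $\gamma$, we get
$$\frac1E\sum_j\mathbb E\|\bar G_j\|\le\frac\Delta{Er}+\frac{s\delta^2}{24}+\frac{2rL}{K^2}+\frac{5\sigma}{\sqrt K}.$$

The noise terms are martingale differences. Hence $\bar G_j$ differs from the epoch mean of $\nabla f(Y_t)$ by at most $\sigma/\sqrt K$ in expectation. By Lemma A.1(b), that mean is within $sr^2/2$ of the gradient at the epoch mean of $Y_t$. □

### B.2 PROOF OF THEOREM 3.2

Choose
$$r=\tfrac12\sqrt{\epsilon/s},\qquad E=\Big\lceil\frac{4\Delta}{\epsilon r}\Big\rceil,\qquad L=L_0+sEr,\qquad K=\Big\lceil\sqrt{8rL/\epsilon}+\frac{576\sigma^2}{\epsilon^2}\Big\rceil .$$
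Each term in Lemma 3.1 is then at most $\epsilon/4$. Moreover $E\le9\Delta s^{1/2}\epsilon^{-3/2}$ and $8rL/\epsilon=4L_0/\sqrt{s\epsilon}+2E$. So the number of queries satisfies $2EK\le C\,\mathcal C(\epsilon)$. The nuclear-norm bound follows from $\|\cdot\|_*\le\sqrt n\|\cdot\|$. □

## C LOWER BOUND WITHOUT LIPSCHITZ SMOOTHNESS

### C.1 PROOF OF LEMMA 3.3

The function $h$ and its derivatives up to order three are bounded, and $h=0$ for $|c|\le1/2$. Direct differentiation gives
$$\partial_ch\le0,\qquad\partial_ah=-\Gamma(|c|)\Phi'(a),\qquad|c\,\partial_ch|+|a\,\partial_ah|\le C .$$
The functionals $a_j,c_j$ with $j\ge1$ are orthonormal, and each occurs in at most one link. Hence
$$|H|\le N,\qquad\|\nabla H\|\le C\sqrt N,\qquad\|\nabla^2H\|_2+\|\nabla^3H\|_2\le C,\qquad|\langle x,\nabla H\rangle|\le CN.\tag{3}$$
Since $R\ge N$, we also have $\|\nabla^i\chi\|_2\le CN^{-i}$ for $i\le3$.

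**Part 1.** We have $F(0)=0$ and $F\ge-(2\Lambda+1)N$. Near the origin $\chi=0$ and $g$ is linear, so $\nabla^2F(0)=\ell(A+\nu I)$.

Let $\rho=\sqrt{1+\|x\|^2}$. Then $\|\nabla^i\phi\|_2\le C\rho^{1-i}$ for $1\le i\le3$. Also $\|\nabla^iq\|_2\le C\rho^{2-i}$ for $0\le i\le2$, and $\nabla^3q=0$. The product rule gives $\|\nabla^3(\phi q)\|_2\le C$, independently of $\ell$. The other two terms of (1) have bounded second and third derivatives, by the definition of $g$ and by (3).

**Part 2.** Unbiasedness is immediate. The term $\Theta_jh(c_{j-1},a_j)$ and its gradient vanish unless $|c_{j-1}|>1/2$ and $|c_i|<1/2$ for all $i\ge j$. At each point this holds for at most one $j$. It therefore suffices to bound $\|\nabla\Theta_j\|$.

The function $\psi=\Gamma(2|\cdot|)$ is nonnegative with bounded second derivative, so $(\psi')^2\le C\psi$. Thus, with indices ranging from $j$ to $N$,
$$\|\nabla\Theta_j\|^2\le C\sum_i\psi(c_i)\prod_{l\ne i}(1-\psi(c_l))\le C .$$
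The last sum is at most one because it is the probability of exactly one success in independent trials.

**Part 3.** Suppose $\|\nabla F(x)\|\le0.02$. In Steps 1 and 2 the constants $C$ do not depend on $\Lambda$.

*Step 1: $\|x\|<R$.* Otherwise $\phi\ge1$, and
$$\langle x,\nabla(\phi q)\rangle\ge2\phi q\ge\nu\|x\|^2\ge N\|x\| .$$
The other terms of (1) have gradient norm at most $\Lambda+C\sqrt N$. This is a contradiction once $N_0$ is large.

Consequently $\chi=\Gamma(|z|/N)$ near $x$. With $e_z$ denoting the direction of $z$,
$$\nabla F=\phi Ax+\mu x+\big(\Lambda g'(z)+H\,\partial_z\chi\big)e_z+\chi\nabla H,\qquad\mu=\nu\phi+\frac q\rho\ge0 .\tag{4}$$

*Step 2: $|z|>N$.* Suppose $|z|\le N$, and put $x'=x-ze_z$. Take the inner product of (4) with $x'$. Using $Ae_z=0$, (3) and $\chi N\le2|z|$, we obtain
$$2\phi(x)q(x')\le0.02\|x\|+C\chi N\le C\|x\| .$$
If $\|x\|\ge1$, then $\phi(x)\ge\|x\|/3$, so $q(x')\le C$. If $\|x\|<1$, this bound is trivial. Since $\nu z^2\le1$, we get $q(x)\le C$.

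Now $\phi\le\ell+\|x\|$ and $\nu\|x\|^2\le2q$ give
$$\mu|z|\le\nu\ell N+\nu\|x\|^2+q\le C .$$
Also $|H\,\partial_z\chi|\le C$ and $g'(z)=-1$. Hence $\partial_zF\le-\Lambda+C_1$ for an absolute constant $C_1$. We fix $\Lambda=C_1+2$, which gives a contradiction.

*Step 3: the chain is complete.* Now $\chi=1$ near $x$. The $z$-component of (4) gives $\mu\le(\Lambda+1)/N$.

Suppose $j$ is the first index with $|c_j|<1$, so that $|c_{j-1}|\ge1$. The $y_j$-component of (4) is
$$v=(\phi\mathsf L+\mu I)y_j-\Phi'(a_j)\,\mathbf a-\tau\,\mathbf c,\qquad0\le\tau\le C .$$
Write $y_j=\bar y\,\mathbf u+y^\perp$, where $\mathbf u$ is the positive constant unit vector and $y^\perp\perp\mathbf u$. The least positive eigenvalue of $\mathsf L$ is $4\sin^2(\pi/(6b))\ge4/(9b^2)$, and $\phi\ge(N+\ell)/2$. Projecting $v$ onto $\mathbf u^\perp$ yields
$$\|y^\perp\|\le\frac{Cb^2}{N+\ell}\le\frac12$$
for small enough $c_*$. We take $N_0$ large enough that $b\ge1$.

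Both $a_j$ and $c_j$ are thus within $1/2$ of $\bar y/\sqrt3$. It follows that $|\bar y|\le3$ and $|a_j|\le2$. Since $\Phi'(2)/\sqrt3>0.03$,
$$\langle\mathbf u,v\rangle=\mu\bar y-\frac{\Phi'(a_j)+\tau}{\sqrt3}\le\frac{3(\Lambda+1)}N-0.03<-0.02$$
for large $N_0$. This contradicts $\|v\|\le0.02$. □

### C.2 PROOF OF LEMMA 3.4

Use the realization of Lemma A.2, viewing each $\zeta_t$ as a $k\times d$ matrix. Let $S\subset\mathbb R^d$ be the span of all their rows. Let $\mathcal G$ be the space of matrices whose rows lie in $S$. Then $\mathcal G$ contains every $\zeta_t$, and $A\mathcal G\subset\mathcal G$.

The subspace $S$ is uniformly distributed and has dimension $k(T+1)$. Its orthogonal projection $P_S$ therefore satisfies $\mathbb E\|P_Se_1\|^2=k(T+1)/d$. By Markov's inequality, with probability at least $0.9$,
$$\|P_Se_1\|\le\frac1{20R}.\tag{5}$$

Assume (5). Let $x=e+X$, where $e$ is supported on the first column and $X\in\mathcal G$. The first column of $X$ is $XP_Se_1$, which has norm at most $\|X\|/(20R)$. The other columns of $X$ agree with those of $x$, so $\|X\|\le2\|x\|$. Consequently, for $l\ge1$,
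$$\|x\|<2R\ \text{ and }\ c_l(e)=0\quad\Longrightarrow\quad|c_l(x)|<1/4 .\tag{6}$$

Let $\mathcal E_{j,i}$ be the subspace of the first column spanned by $z$, the blocks $1,\dots,j-1$, and the first $i$ coordinates of block $j$. Define a state, starting at $(1,b)$, that changes after query $t$ as follows:

- $(j,i)$ becomes $(j,i+1)$ if $b\le i<2b$;
- $(j,2b)$ becomes $(j,3b)$;
- $(j,3b)$ with $j<N$ becomes $(j+1,b)$ if $B_t=1$, and otherwise stays.

We claim the following until the state $(N,3b)$ is reached. Each $x_t$ lies in $\mathcal E+\mathcal G$ for the current state, and its sample gradient lies in $\mathcal E+\mathcal G$ for the next state.

The statement about $x_t$ follows from Lemma A.2 and the earlier steps. For the gradient, note that $\nabla(\phi q)$, $\nabla g$ and $\nabla\chi$ lie in the span of $Ax_t$, $x_t$ and $e_z$. The matrix $A$ advances by at most one coordinate within a block and never leaves the block. So only the links and the factors $\Theta_l$ remain. They contribute nothing if $\|x_t\|\ge2R$. Otherwise we use (6).

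- In a state $(j,i)$ with $i\le2b$, we have $|c_l|<1/4$ for all $l\ge j$. The links after the $j$-th vanish near $x_t$. The others, with their factors $\Theta_l$, depend locally only on $a_1,\dots,a_j$ and $c_1,\dots,c_{j-1}$. Their gradients lie in $\mathcal E_{j,b}$.
- In a state $(j,3b)$, we have $|c_l|<1/4$ for all $l>j$. The first $j$ links, with their factors, have gradients in $\mathcal E_{j,3b}$. The links after the $(j+1)$-st vanish near $x_t$. Since $\Theta_{j+1}=1$ near $x_t$, link $j+1$ has total coefficient $\chi B_t/p$. It is absent if $B_t=0$, and its gradient lies in $\mathcal E_{j+1,b}$.

This proves the claim.

Reaching $(N,3b)$ takes more than $Nb$ queries and at least $N-1$ samples with $B_t=1$. This is impossible if $T\le Nb$. If $T\le(N-1)/(10p)$, it has probability at most $0.1$ by Markov's inequality.

So with probability at least $0.8$, (5) holds and the final state is not $(N,3b)$. Then $c_N$ vanishes on the final space $\mathcal E$. Applying (6) to $x_{T+1}$ finishes the proof. □

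### C.3 PROOF OF THEOREM 3.5

Let $C$ be the constant of Lemma 3.3, and set
$$\theta=100\epsilon,\quad\lambda=\sqrt{\frac{C\theta}s},\quad N=\Big\lfloor\frac{\Delta}{C\theta\lambda}\Big\rfloor,\quad\ell=\frac{L_0\lambda}{5\theta},\quad\frac1p=1+\frac{\sigma^2}{C\theta^2}.$$
The hypothesis on $\epsilon$ ensures $N\ge N_0$. By Lemma 3.3, the sample functions
$$f_Q(w;B)=\theta\lambda F(Q^\top w/\lambda;B)$$
define a problem satisfying Assumptions 2.1 and 2.2.

Take $T$ and $d$ as in Lemma 3.4. By that lemma and Part 3 of Lemma 3.3, every algorithm with $T$ queries has
$$\mathbb E\|\nabla f_Q(\hat w)\|\ge0.8\cdot0.02\,\theta>\epsilon .$$
The same inequality then holds for some fixed $Q$.

The permitted number of queries is of order $N\sqrt{N+\ell}+N/p$. Here $N\asymp\Delta s^{1/2}\epsilon^{-3/2}$ and $\ell\asymp L_0/\sqrt{s\epsilon}$, so this number is at least $c\,\mathcal C(\epsilon)$.

It remains to pass to matrices with $n$ columns. View $w$ as a column vector, and put $\iota w=n^{-1/2}\,w\otimes I_n$. The map $\iota$ is an isometry into $\mathbb R^{kdn\times n}$. Since $(\iota w)^\top(\iota w)=\|w\|^2I_n/n$, we have $\|\iota w\|_*=\sqrt n\|w\|$.

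The problem $f(W)=f_Q(\iota^*W)$ satisfies the same assumptions, and each query to it can be answered by one query to $f_Q$. Its gradients satisfy $\|\nabla f\|_*=\sqrt n\|\nabla f\|$. This proves both lower bounds. □

### C.4 THE CASE OF A LIPSCHITZ GRADIENT

Take $\phi\equiv\ell$ and $b=\lfloor c_*\sqrt\ell\rfloor$, with $\ell$ at least a large absolute constant. Then $\|\nabla^2F\|_2\le C\ell$ everywhere.

In the proof of Lemma 3.3 we now have $\mu=\nu\ell$. Step 1 is unchanged. In Step 2, the bound $\mu|z|\le1$ is immediate. In Step 3, $\|y^\perp\|\le Cb^2/\ell\le1/2$. Lemma 3.4 is unchanged.

Rescaling with $\ell=L\lambda/(C\theta)$ gives the lower bound $c(N\sqrt\ell+N/p)$. Lemma 3.1, applied with the global bound $L$, gives the matching upper bound. □

## D ADAMUON WITHOUT LIPSCHITZ SMOOTHNESS

### D.1 PROOF OF LEMMA 3.6

Let $Y_t$ be the query point, and put $Z_t=\alpha M_t-\nabla f(W_t)$, so that $Z_{-1}=-\nabla f(0)$. Then
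$$Z_t=\beta Z_{t-1}+\alpha\big(\nabla f(Y_t;\xi_t)-\nabla f(Y_t)\big)+D_t,$$
where $D_t=\beta\nabla f(W_{t-1})+\alpha\nabla f(Y_t)-\nabla f(W_t)$.

For Algorithm 1 we have $Y_t=W_t$. All iterates lie in the ball of radius $\eta T$, so Lemma A.1(a) gives $\|D_t\|\le L_T\eta$.

For the transported version we have $\beta W_{t-1}+\alpha Y_t=W_t$. Lemma A.1(b) gives
$$\|D_t\|\le\frac s2\Big(\beta+\frac{\beta^2}\alpha\Big)\eta^2\le\frac{s\eta^2}{2\alpha}.$$

Now unroll the recursion. The terms $D_t$ contribute at most $D$. The martingale part has second moment at most $\alpha^2\sigma^2/(1-\beta^2)\le\alpha\sigma^2$. □

### D.2 PROOF OF THEOREM 3.7

Assumption 2.4 gives $\langle\nabla f(W_t),U_t\rangle\ge\kappa\|\nabla f(W_t)\|-2\|Z_t\|$. By Lemma A.1(a),
$$f(W_{t+1})\le f(W_t)-\kappa\eta\|\nabla f(W_t)\|+2\eta\|Z_t\|+\frac{L_T\eta^2}2 .$$
Summing and applying Lemma 3.6, we obtain
$$\frac{\kappa\,\mathcal R_T}{\sqrt n}\le\frac\Delta{\eta T}+\frac{2\|\nabla f(0)\|}{\alpha T}+2\sigma\sqrt\alpha+2D+\frac{L_T\eta}2 .$$
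Both parts follow by inserting the parameters and using Lemma A.1(d). □

### D.3 PROOF OF THEOREM 3.8

**The problem.** Put $x=W_{11}$, $y=W_{22}$, $\rho=\sqrt{1+x^2+y^2}$ and $\varphi=x+\rho>0$.

Let $\omega:\mathbb R\to(0,1]$ be smooth and nonincreasing, constant for $x\le0$, and equal to $1/(x\log^2x)$ for $x\ge3$. Let $\pi\le2$ be a smooth probability density supported in $[0,1]$. A sample consists of independent variables $\tau\sim\mathrm{Unif}[\frac12,\frac32]$, $u\sim\mathrm{Unif}[0,1]$ and $\zeta\sim\mathcal N(0,1)$. Define
$$f(W;\xi)=\int_0^x\Big[\tau\omega(v)-\frac2{\omega(v)}\,\pi\Big(\frac u{\omega(v)^2}\Big)\Big]dv+\varphi y^2+\zeta y .$$
Its mean is
$$f(W)=-\int_0^x\omega(v)\,dv+\varphi y^2 .$$

This function is bounded below because $\omega$ is integrable on $[0,\infty)$. Its third derivative is bounded, by the product rule as in Appendix C.1. The gradient variance is at most $\frac1{12}+4\int\pi^2+1<10$.

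We have $0\le\partial_x(\varphi y^2)=\varphi y^2/\rho\le\varphi|y|$ and $|\partial_yf|\ge2\varphi|y|$. Therefore
$$\|\nabla f\|_*=|\partial_xf|+|\partial_yf|\ge\omega(x)+\varphi|y| .\tag{7}$$

**The dynamics.** The momentum is supported on two diagonal entries, $M_t^x$ and $M_t^y$. Both have continuous conditional laws, so they are almost surely nonzero. Thus $O_t=\mathrm{Sign}(M_t)=\mathrm{polar}(M_t)$, and the two nonzero entries of $V_t$ are equal.

It follows that $U_t=\mathrm{Sign}(M_t)/\sqrt2$, which gives Assumption 2.4 with $\kappa=1/\sqrt2$. All three methods in the theorem reduce to
$$x_{t+1}=x_t-\lambda\,\mathrm{sign}(M_t^x),\qquad y_{t+1}=y_t-\lambda\,\mathrm{sign}(M_t^y)$$
for a constant $\lambda>0$.

Let $T$ be large, and put
$$X=T^{1/5},\qquad\delta=\omega(X),\qquad k=\lfloor\delta^{-2}/250\rfloor .$$
By (7),
$$\|\nabla f\|_*\ge\delta\ \text{ if }x\le X,\qquad\|\nabla f\|_*\ge\min\{\delta,X|y|\}\ \text{ everywhere}.\tag{8}$$
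We prove $\mathcal R_T\ge c\delta$ in four cases, which together cover all $\lambda$ and $\beta$.

**Case 1: $\lambda T\le X$.** Every iterate has $x_t\le X$, so (8) applies.

**Case 2: $\lambda\ge X^{-2}$.** Of any two consecutive iterates, one has $|y|\ge\lambda/2$. By (8), its gradient norm is at least $\delta$.

**Case 3: $\lambda<X^{-2}$ and $\beta^k\le\delta^3$.** Call time $i$ a *jump* if $u_i\le9\delta^2$.

When $x_i\le X$, the sampled $x$-derivative is at least $-4/\delta$. On $[X/2,X]$ we have $\delta\le\omega\le3\delta$. So if $x_i\in[X/2,X]$ and $i$ is not a jump, the sampled $x$-derivative is at least $\delta/2$.

Suppose $x_i\le X$ for all $i\le t$, and $x_t\ge3X/4$. Since $\lambda k\le\log^4X\le X/4$, we have $t\ge k$, and the last $k$ iterates lie in $[X/2,X]$. If $(t-k,t]$ contains no jump, then
$$\alpha M_t^x\ge(1-\beta^k)\frac\delta2-\beta^k\frac4\delta>0,$$
so step $t$ decreases $x$.

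Now suppose some iterate before time $T$ exceeds $X$. Just before the first such time there are $l\ge X^3/5$ consecutive steps taken from $[3X/4,X]$. At least half of them increase $x$, and each jump accounts for at most $k$ of these. So an interval of length $l+k\le2l$ contains at least $l/(2k)\ge125\,l\delta^2$ jumps.

For a fixed interval of that length, the number of jumps is binomial with mean at most $18\,l\delta^2$. The Chernoff bound gives $\mathbb P(\mathrm{Bin}\ge a)\le2^{-a}$ when $a$ is at least six times the mean. A union bound over intervals shows that $X$ is exceeded with probability at most
$$T^2\,2^{-25X^3\delta^2}=X^{10}\,2^{-25X/\log^4X}\le\tfrac12 .$$
By (8), $\mathcal R_T\ge\delta/2$.

**Case 4: $\lambda T>X$ and $\beta^k>\delta^3$.** Put
$$w=\Big\lfloor\frac{k}{5\log(1/\delta)}\Big\rfloor,\qquad w'=\Big\lfloor\frac w{512}\Big\rfloor .$$
Then $\beta^w\ge1/2$, $w\le\delta^{-2}$ and $w\asymp X^2\log^3X$.

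Divide time into blocks of length $2w$. In a block starting at $t_0$, write
$$M_t^y=\tilde M_t+\sum_{i=t_0}^t\beta^{t-i}\partial_yf(W_i),\qquad\tilde M_t=\beta^{t-t_0+1}M^y_{t_0-1}+\sum_{i=t_0}^t\beta^{t-i}\zeta_i .$$
Let $t_1=t_0+w-1$. Given the history before the block, $\tilde M_{t_1}$ is Gaussian with variance at least $w/4$. So $|\tilde M_{t_1}|\ge\sqrt w/4$ with probability at least $1/2$.

For $t_1<t\le t_1+w'$,
$$\tilde M_t=\beta^{t-t_1}\Big(\tilde M_{t_1}+\sum_{i=t_1+1}^t\beta^{t_1-i}\zeta_i\Big).$$
These sums are independent of $\tilde M_{t_1}$. By Kolmogorov's inequality, all of them are smaller than $\sqrt w/8$ in absolute value with probability at least $1-256w'/w\ge1/2$. Hence, with probability at least $1/4$, $\tilde M_t$ keeps one sign and $|\tilde M_t|\ge\sqrt w/16$ during these $w'$ steps.

On this event there are two possibilities.

- The sum of $|\partial_yf(W_i)|$ over the block is at least $\sqrt w/16\ge w\delta/16$.
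- That sum is smaller, so $M_t^y$ also keeps one sign. Then these $w'$ values of $y_t$ form an arithmetic progression with step $\lambda$. At least half of them satisfy $|y_t|\ge\lambda w'/8$. Since $\lambda>X^{-4}$, we have $X\lambda w'/8\ge cX^{-1}\log^3X\ge\delta$. By (8), each of these iterates has gradient norm at least $\delta$.

In either case the gradient norms in the block sum to at least $cw\delta$. Taking expectations and summing over the $\lfloor T/(2w)\rfloor$ blocks gives $\mathcal R_T\ge c\delta$.

Finally, $\delta=25/(T^{1/5}\log^2T)$, which proves the theorem. □
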